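# Iterative Pre-Conditioning of Distributed SGD under Arbitrary Data Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Iteratively Pre-conditioned Stochastic Gradient-descent (IPSG) method of Chakrabarti, Gupta and Chopra solves distributed least-squares problems while learning a regularized inverse Hessian from one random data point per iteration. We ask whether the randomness is needed. Plain SGD solves a consistent problem in every order of the data. We show that IPSG does not. Once the regularization $\beta$ is below a fixed fraction of the squared row-norm bound $R^2$, every admissible pair of stepsizes fails on some cyclically ordered problem in the plane. The recursion learns a right inverse, and the method uses it as a left inverse. Applying the transpose of the current pre-conditioner restores convergence in every order and every dimension, at no extra cost. We determine the stepsizes for which it does so. If $\alpha$ is the stepsize of the pre-conditioner, the threshold for the stepsize of the estimate is $\alpha\beta^{3/2}/R$, up to absolute constants.

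## 1 INTRODUCTION

We study linear regression over a network of $m$ agents and one server. Agent $i$ holds an input matrix $A^i$ and an output vector $B^i$. Stacking these gives $A\in\mathbb R^{N\times d}$ and $B\in\mathbb R^N$, and the task is to find
$$x^*\in\arg\min_{x\in\mathbb R^d}\|Ax-B\|^2.\tag{1}$$
The problem is *consistent* if $Ax^*=B$. Throughout, $R$ bounds the norms of the rows of $A$.

A stochastic method uses one data point per iteration, and its analysis usually assumes independent draws. A server, however, may poll the agents in turn, or use whichever agent it can reach. For plain SGD this is harmless. On a consistent problem with stepsize below $2/R^2$, SGD converges in every order that visits each point infinitely often [3], and the sum of its squared residuals has a dimension-free bound [4].

Chakrabarti, Gupta and Chopra [1] proposed the IPSG method as a stochastic version of their batch method [2]. It multiplies each stochastic gradient by a matrix $K(t)$ that is learned from the same data stream. They motivate it in part by the failure of Adam, whose exponentially fading memory can be exploited by a periodic sequence of costs [5]. But $K(t)$ also has an exponentially fading memory. This suggests our question: *for which parameters does iterative pre-conditioning work in every order of the data?*

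To our knowledge, existing results do not answer it.

- The analysis in [1] assumes independent samples. So do the analyses of the closely related LiSSA estimator [6] and of the symmetric inverse-Hessian recursion of Godichon-Baggioni, Lu and Portier [7].
- Massé and Ollivier [8] allow deterministic orders for adaptive pre-conditioners, but prove local convergence with vanishing stepsizes.
- Averaging theory [9] and recent work on momentum LMS [10] use excitation conditions on the data.
- The closest result for arbitrary data is the stability theorem of Lai and Bernstein [11] for recursive least squares with generalized forgetting. There the gain is the exact inverse of a symmetric positive definite matrix, which supplies a Lyapunov function.

The matrix $K(t)$ is not symmetric, and its quadratic form can be indefinite. It is symmetric in the batch method started from $K(0)=0$, so the choice between $K(t)$ and its transpose first arises in the stochastic setting of [1]. This choice turns out to decide the question.

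### 1.1 Summary of Our Contributions

Let $\alpha$ and $\delta$ be the stepsizes of the pre-conditioner and of the estimate, and let $\beta$ be the regularization parameter.

> **Theorem (informal).** Suppose that $\beta/R^2$ is below a small absolute constant. Then no admissible $\alpha$ and $\delta$ make IPSG stable in every order. With the transposed pre-conditioner, the method is stable in every order if $\delta\le\alpha\beta^{3/2}/(20R)$, and this bound is optimal up to an absolute constant.

(i) **Divergence (Theorem 1).** The counterexamples are consistent, two-dimensional and cyclically ordered. For small $\delta$, three fixed data points with condition number $2$ suffice. The restriction on $\beta$ is necessary up to a constant.

(ii) **Convergence in every order (Theorem 2).** The bounds on the error and on the sum of squared residuals are dimension-free and need no excitation. We also obtain a linear rate and an error bound for inconsistent data.

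(iii) **Sharpness (Theorem 3).** Every stepsize above a constant multiple of $\alpha\beta^{3/2}/R$ fails on a three-dimensional cyclic problem.

## 2 SGD WITH TRANSPOSED ITERATIVE PRE-CONDITIONING

An *order* is any sequence $(a_t,b_t)$, $t=0,1,\ldots$, of rows of $A$ and matching entries of $B$. The server keeps an estimate $x(t)\in\mathbb R^d$ and a matrix $K(t)\in\mathbb R^{d\times d}$.

### 2.1 Steps in Each Iteration $t$

- *Step 1:* The server sends $x(t)$ and $K(t)$ to the agent that holds $(a_t,b_t)$.
- *Step 2:* That agent returns $g(t)=a_t^\top(a_tx(t)-b_t)$ and the matrix $(a_t^\top a_t+\beta I)K(t)-I$.
- *Step 3:* The server sets
$$K(t+1)=K(t)-\alpha\big((a_t^\top a_t+\beta I)K(t)-I\big).\tag{2}$$
- *Step 4:* The server sets
$$x(t+1)=x(t)-\delta\begin{cases}K(t+1)\,g(t)&\text{(IPSG, as in [1])},\\ K(t)\,g(t)&\text{(delayed IPSG)},\\ K(t)^\top g(t)&\text{(T-IPSG, proposed here)}.\end{cases}\tag{3}$$

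The three methods exchange the same messages and have the same cost. We include delayed IPSG to show that the delay alone does not help.

To see why the transpose is natural, sum (2) over $t<T$ and transpose the result:
$$\frac1T\sum_{t<T}K(t)^\top a_t^\top a_t=I-\frac\beta T\sum_{t<T}K(t)^\top+\frac{(K(0)-K(T))^\top}{\alpha T}.\tag{4}$$
The left side is the average pre-conditioned Hessian of T-IPSG. When $\beta\|K(t)\|\le1$, its symmetric part is positive semi-definite up to $O(1/T)$, whatever the order. No such identity holds for the other two methods.

Identity (4) alone does not prove stability. Without excitation, it leaves no margin to absorb the terms of order $\delta^2$.

## 3 CONVERGENCE ANALYSIS

### 3.1 Notation and Assumptions

Vector norms are Euclidean, and matrix norms are spectral. We always make the following assumption. Its stepsize condition is the non-strict form of one imposed in [1].

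**Assumption 1.** Every row has norm at most $R$. The parameters $\alpha,\beta,\delta$ are positive, and $\alpha(R^2+\beta)\le1$.

For each method in (3), we use the following terms.

- The parameters are **safe** if $x(t)$ stays bounded for every dimension, consistent data set, order and $x(0)$, and every $K(0)$ with $\|K(0)\|\le1/\beta$.
- For given data, order and $K(0)$, the method **diverges** if
$$\limsup_{t\to\infty}\tfrac1t\log\|x(t)-x^*\|>0$$
for all $x(0)$ outside a proper affine subspace.
- The method **fails cyclically in dimension $d$** if, for every $K(0)$, it diverges on some consistent data set with $A\in\mathbb R^{N\times d}$ of rank $d$, visited in the order $1,\ldots,N,1,\ldots,N,\ldots$.

### 3.2 Main Theorems

The first theorem uses the three rows
$$a^1=(1,0),\qquad a^2=(0,1),\qquad a^3=(1,1)/\sqrt2.\tag{5}$$
The *$n$-block order* repeats the pattern $1,3,2,3$, and stays on each entry for $n$ consecutive iterations.

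**Theorem 1.** *There is an absolute constant $c_1\in(0,1)$ such that the following hold for both IPSG and delayed IPSG.*

*(i) Take consistent data with rows $Ra^1,Ra^2,Ra^3$ in the $n$-block order, where*
$$\frac1{c_1\alpha R^2}\le n\le\frac{c_1}{\alpha\beta}.$$
*For every $K(0)$ and all sufficiently small $\delta$, the method diverges.*

*(ii) If $\beta\le c_1R^2$, then for every $\alpha$ and $\delta$ the method fails cyclically in dimension $2$.*

*(iii) If $\beta\ge2R^2$ and $\delta\le\alpha\beta$, the parameters are safe.*

An integer $n$ as in (i) exists for every $\alpha$ once $\beta\le c_1^2R^2/2$.

**Theorem 2.** *Consider T-IPSG in any dimension and any order, with $\|K(0)\|\le1/\beta$ and*
$$\delta\le\frac{\alpha\beta}{20}\min\Big\{1,\frac{\sqrt\beta}R\Big\}.\tag{6}$$
*Write $z_t=x(t)-x^*$. For consistent data the following hold.*

*(i) For all $t\ge s\ge0$ we have $\|z_t\|^2\le2\|z_s\|^2$, and*
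$$\sum_{t\ge0}(a_tx(t)-b_t)^2\le\frac{35(R^2+\beta)}\delta\|z_0\|^2.$$
*If $K(0)=I/\beta$, then also $\|z_t\|\le\|z_0\|$ for all $t$.*

*(ii) If $A$ has rank $d$ and every row is visited infinitely often, then $x(t)\to x^*$.*

*(iii) Suppose that $\beta\|K(t)\|\le\gamma<1$ for all $t\ge t_0$. Then*
$$\|z_{t+\tau}\|\le\tfrac12\|z_t\|\quad\text{for all }t\ge t_0,\qquad\text{where }\tau=\Big\lfloor\frac{56}{\delta(1-\gamma)}\Big\rfloor.$$
*Such $\gamma$ and $t_0$ exist whenever $A$ has rank $d$ and, for some $\ell$, every row appears in every $\ell$ consecutive iterations.*

*For inconsistent data with $|a_tx^*-b_t|\le\varepsilon$, the hypothesis of (iii) gives*
$$\limsup_{t\to\infty}\|z_t\|\le\frac{160R\varepsilon}{\beta(1-\gamma)}.$$

**Theorem 3.** *There are absolute constants $c_2,c_3>0$ such that, if $\beta\le c_2R^2$ and $\delta\ge c_3\alpha\beta^{3/2}/R$, then T-IPSG fails cyclically in dimension $3$.*

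The proofs are in Appendix A. We have not optimized the constants. The theorems have the following consequences.

- The target $K_\beta=(A^\top A/N+\beta I)^{-1}$ has condition number at most $1+R^2/\beta$. So IPSG can be safe only when $K_\beta$ changes the conditioning by a bounded factor.
- Let $\mu$ be the least eigenvalue of $A^\top A/N$. For $\gamma=\beta\|K_\beta\|$ we have $\delta(1-\gamma)=\delta\mu/(\mu+\beta)$, the rate of batch descent pre-conditioned by $K_\beta$. Theorem 2(iii) gives the same expression, up to a constant, in terms of a norm that the server can observe.
- For $\beta\le c_2R^2$, every safe tuning of T-IPSG has $\delta\|K(t)\|\le c_3\sqrt\beta/R^3$, whereas SGD is safe up to the stepsize $2/R^2$. Thus we claim no speed-up over SGD in the safe range. The long steps through which strong pre-conditioning can accelerate require assumptions on the data or on their order.

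## 4 AN EXACTLY SOLVABLE EXAMPLE

In place of simulations, we work out the example (5) exactly. Let $E_i=(a^i)^\top a^i$ and $P_i=I-E_i$. Applied in the sequence $i=1,3,2,3$, the maps $X\mapsto P_i(X+I)$ have the cycle
$$\tfrac13\begin{pmatrix}5&-4\\-5&4\end{pmatrix}\xrightarrow{1}\tfrac13\begin{pmatrix}0&0\\-5&7\end{pmatrix}\xrightarrow{3}\tfrac13\begin{pmatrix}4&-5\\-4&5\end{pmatrix}\xrightarrow{2}\tfrac13\begin{pmatrix}7&-5\\0&0\end{pmatrix}\xrightarrow{3}\tfrac13\begin{pmatrix}5&-4\\-5&4\end{pmatrix}.\tag{7}$$
The cycle is unique because $\|P_3P_2P_3P_1\|<1$. Summing over the four arrows, with $X$ the matrix at the tail of each arrow, gives
$$\sum P_iXE_i=-\frac53\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{8}$$

Take the boundary values $R=\alpha=1$ and $\beta=0$. If a block on row $i$ starts from $K=I+nX$, then after $j\ge1$ iterations $K=I+nP_iX+jP_i$. So (7) describes the periodic pre-conditioner. For large $n$, its quadratic form is indefinite at the start of each block.

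Let $S$ denote the matrix in (8). Over one period,
$$\sum K(t+1)a_t^\top a_t=n(I+2E_3)+n^2S.$$
Replacing $K(t+1)$ by $K(t)$ adds $n\sum E_iXE_i=n(\frac53I+\frac23E_3)$. Dividing by $4n$, and using (4) for T-IPSG, gives Table 1.

*Table 1. Eigenvalues of the pre-conditioned Hessian, averaged over one period.*

| Method | Along $(1,1)$ | Along $(1,-1)$ | Negative eigenvalue |
|---|---|---|---|
| IPSG | $(9-5n)/12$ | $(3+5n)/12$ | for $n\ge2$ |
| Delayed IPSG | $(16-5n)/12$ | $(8+5n)/12$ | for $n\ge4$ |
| T-IPSG | $1$ | $1$ | never |

For fixed $n$, these signs persist for nearby $\alpha,\beta$ that satisfy Assumption 1. By Lemma 2 below, a negative eigenvalue gives divergence for all small $\delta$. Thus IPSG can diverge merely because each point is used twice in succession.

## 5 SUMMARY

Unlike SGD, the IPSG method can diverge on a consistent problem because of the order of the data. When $\beta/R^2$ is small, no admissible stepsizes prevent this. Using the transpose of the current pre-conditioner gives convergence in every order, up to a stepsize threshold of order $\alpha\beta^{3/2}/R$. We have not determined the best constants in this threshold or in the condition on $\beta/R^2$.

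## A PROOFS

### A.1 Notation

Put
$$q=\alpha\beta,\qquad r=\alpha R^2,\qquad\rho=1-q,\qquad\theta=\delta/q,$$
$$w_t=\sqrt\alpha\,a_t^\top,\qquad H_t=w_tw_t^\top,\qquad C_t=\beta K(t),\qquad D_t=I-C_t.$$
Then $q/r=\beta/R^2$ and $0\preceq H_t\preceq rI\preceq\rho I$. Recursion (2) becomes
$$C_{t+1}=(\rho I-H_t)C_t+qI,\qquad\text{that is,}\qquad H_tC_t=D_{t+1}-\rho D_t.\tag{9}$$
Set $\iota=1$ for IPSG and $\iota=0$ for delayed IPSG. For consistent data,
$$z_{t+1}=(I-\theta\,\Gamma_tH_t)z_t,\tag{10}$$
where $\Gamma_t=C_{t+\iota}$ for these two methods and $\Gamma_t=C_t^\top$ for T-IPSG.

For a sequence of vectors, write $[\![u]\!]=(q\sum_{t\ge0}\|u_t\|^2)^{1/2}$.

### A.2 Properties of the Pre-Conditioner Matrix

**Lemma 1.** *Let $\|C_0\|\le1$, and put $F_t=I-C_t^\top C_t$.*

*(a) For all $t$, $\|C_t\|\le1$. For every vector $y$, each of $\|D_ty\|^2$, $\|D_t^\top y\|^2$ and $y^\top F_ty$ is at most $2y^\top D_ty$.*

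*(b) $C_t^\top H_tC_t\preceq F_{t+1}-\rho F_t$.*

*(c) If $\zeta_0=0$ and $\zeta_{t+1}=\rho\zeta_t+C_t^\top H_tu_t$, then $[\![\zeta]\!]\le\sqrt{r/q}\,[\![u]\!]$.*

*Proof.* (a) The bound on $C_t$ follows from $\|\rho I-H_t\|\le\rho$. Next,
$$2y^\top D_ty=\|D_ty\|^2+(\|y\|^2-\|C_ty\|^2),$$
and both terms on the right are non-negative. The same identity holds with $C_t$ and $D_t$ transposed.

(b) By convexity of the squared norm and $(I-H_t/\rho)^2\preceq I-H_t/\rho$,
$$\|C_{t+1}y\|^2\le\rho\|(I-H_t/\rho)C_ty\|^2+q\|y\|^2\le\rho\|C_ty\|^2-y^\top C_t^\top H_tC_ty+q\|y\|^2.$$
Rearranging gives (b).

(c) By (b), $\sum_{s\le t}\rho^{t-s}C_s^\top H_sC_s\preceq F_{t+1}\preceq I$. For a unit vector $y$, the Cauchy–Schwarz inequality therefore gives
$$(y^\top\zeta_{t+1})^2=\Big(\sum_{s\le t}\rho^{t-s}(C_sy)^\top H_su_s\Big)^2\le\sum_{s\le t}\rho^{t-s}u_s^\top H_su_s.$$
Maximize over $y$, multiply by $q$ and sum over $t$. This yields $[\![\zeta]\!]^2\le r\sum_s\|u_s\|^2$. ∎

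### A.3 Preliminary Results on Divergence

These results apply to all three methods.

Suppose that the order is periodic. Over one period, (9) is a strict contraction that preserves the unit ball. It therefore has a unique periodic solution. This solution has norm at most $1$, depends continuously on the rows, and attracts every other solution. Let $\Psi_*$ be the transition matrix of (10) over one period, evaluated along this solution.

**Lemma 2.** *Suppose that $\Psi_*$ has spectral radius greater than $1$, and that all matrices $I-\theta\Gamma_tH_t$ generated from $K(0)$ are invertible. Then the method diverges.*

*Proof.* Split $\mathbb R^d$ into the invariant subspace of the eigenvalues of $\Psi_*$ of largest modulus and the complementary invariant subspace. Write $z=z_++z_-$ accordingly. Choose norms on these subspaces, and numbers $1<\lambda_-<\lambda_+$, such that
$$|\Psi_*z_+|\ge\lambda_+|z_+|,\qquad|\Psi_*z_-|\le\lambda_-|z_-|.$$
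The actual one-period transition matrices converge to $\Psi_*$. From some period on, they therefore preserve the cone $|z_-|\le|z_+|$, and on it they multiply $|z_+|$ by at least $\lambda_-$.

By invertibility, some $z_0$ reaches a nonzero point of this cone at that time, and then grows exponentially. The vectors $z_0$ with non-positive growth exponent form a linear subspace, which is therefore proper. ∎

**Lemma 3.** *Suppose that a finite block $w_0,\ldots,w_{T-1}\in\mathbb R^d$ with $\|w_t\|^2<r$, started from $C_0=I$, has a transition matrix $\Psi$ with $\|\Psi\|>1$. Then the method fails cyclically in dimension $d$.*

*Proof.* By the polar decomposition, $O^\top\Psi$ has spectral radius greater than $1$ for some orthogonal $O$. Perturbing the rotation angles of $O$ to rational multiples of $\pi$, we may also assume that $O^k=I$ for some $k\ge1$.

Started from $C=I$, the rotated block $(O^jw_t)_t$ has transition matrix $O^j\Psi O^{-j}$. Composing these for $j=0,\ldots,k-1$ gives $(O^\top\Psi)^k$.

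Form one period from these $k$ blocks, and put $\ell$ zero rows before each block. Zero rows leave $z_t$ fixed and multiply $D_t$ by $\rho$. Hence $\Psi_*\to(O^\top\Psi)^k$ as $\ell\to\infty$. Fix an $\ell$ for which the spectral radius of $\Psi_*$ exceeds $1$.

This property and the strict norm bounds survive small perturbations of the rows. For fixed $K(0)$, each $\det(I-\theta\Gamma_tH_t)$ is a polynomial in the rows that equals $1$ when all rows vanish. So almost every small perturbation makes all these determinants nonzero and gives $A$ rank $d$. Set $B=Ax^*$ and apply Lemma 2. ∎

We obtain expanding blocks from rows that are almost orthogonal to the error. Fix vectors $v_0,\ldots,v_{T-1}\in\mathbb R^{d-1}$ with $\|v_t\|^2<r$, and real numbers $\sigma_0,\ldots,\sigma_{T-1}$. Define
$$G_0=I,\qquad G_{t+1}=(\rho I-v_tv_t^\top)G_t+qI.$$
Let $k_t=G_{t+\iota}v_t$ for the untransposed methods, and $k_t=G_t^\top v_t$ for T-IPSG. Put
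$$Y_t=\sum_{s<t}k_s\sigma_s,\qquad\phi_t=\sigma_t+\theta v_t^\top Y_t.\tag{11}$$
Finally, with $\xi_0=\chi_0=0$, define $\psi_t$ by
$$\xi_{t+1}=\rho\xi_t-\phi_tG_t^\top v_t,\qquad\psi_t=\phi_t+v_t^\top\xi_{t+\iota}\qquad\text{(untransposed)},\tag{12}$$
$$\chi_{t+1}=\rho\chi_t-\psi_tv_t,\qquad\psi_t=\phi_t+v_t^\top\chi_t\qquad\text{(T-IPSG)}.\tag{13}$$

**Lemma 4.** *If $\sum_{t<T}\psi_t\sigma_t<0$, the method fails cyclically in dimension $d$.*

*Proof.* Take the column vectors $w_t=(\epsilon\phi_t,v_t)$ and $z_0=(1,0)$, with $C_0=I$. As $\epsilon\to0$, induction in (9) gives
$$C_t=\begin{pmatrix}1&\epsilon\xi_t^\top\\\epsilon\chi_t&G_t\end{pmatrix}+O(\epsilon^2).$$
Here, for every method, $\xi_t$ obeys the recursion in (12), and $\chi_{t+1}=\rho\chi_t-(\phi_t+v_t^\top\chi_t)v_t$. Thus $\Gamma_tw_t=(\epsilon\psi_t,k_t)+O(\epsilon^2)$.

Induction in (10), using (11), now gives
$$z_t=(1,-\epsilon\theta Y_t)+O(\epsilon^2),\qquad w_t^\top z_t=\epsilon\sigma_t+O(\epsilon^2).$$
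The first coordinate of $z_T$ is therefore $1-\theta\epsilon^2\sum_t\psi_t\sigma_t+O(\epsilon^3)$. It exceeds $1$ for small $\epsilon>0$, and Lemma 3 applies. ∎

For fixed $v_t$ and $\sigma_t$, the sum in Lemma 4 is affine in $\theta$. This lets one construction cover an unbounded range of stepsizes.

### A.4 Proof of Theorem 1

#### A.4.1 Proof of Part (i)

Put $X_t=C_t/(nq)$. During a block on row $i$,
$$X_{t+1}=MX_t+I/n,\qquad M=\rho P_i+(\rho-r)E_i.$$
Let $\eta=nq+1/(nr)$, so that $\eta\le2c_1$. Both $M^n$ and $\frac1n\sum_{j<n}M^{j+\iota}$ equal $P_i+O(\eta)$, for either value of $\iota$, with absolute constants.

So the block maps $X$ to $P_i(X+I)$, up to errors $O(\eta)$ in its coefficients. Since $\|P_3P_2P_3P_1\|<1$, the periodic solution at the starts of the four blocks tends to the cycle (7) as $\eta\to0$.

If a block starts from $X$, its $j$-th iterate is $M^jX+\frac1n\sum_{l<j}M^l$. Also $\|\frac1n\sum_{l<j}M^lE_i\|\le1/(nr)$. The average of $X_{t+\iota}E_i$ over the block is thus $P_iXE_i+O(\eta)$. By (8),
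$$\frac1{n^2qr}\sum_{\text{period}}C_{t+\iota}H_t\longrightarrow-\frac53\begin{pmatrix}0&1\\1&0\end{pmatrix}\qquad\text{as }\eta\to0.$$
For small $c_1$, the sum has one positive and one negative eigenvalue. Hence
$$\Psi_*=I-\theta\sum_{\text{period}}C_{t+\iota}H_t+O(\theta^2)$$
has an eigenvalue greater than $1$ for all small $\theta$. Because $C_t$ is bounded, every factor in (10) is also invertible for small $\theta$. Lemma 2 applies. ∎

#### A.4.2 Proof of Part (ii)

Define
$$f(s)=1-24e^{-s}+39e^{-2s},\qquad(Jf)(s)=\int_0^se^{-u}f(u)\,du.$$
As $s\to\infty$, we have $f\to1$, $Jf\to2$, and $J^2f\to\int_0^\infty e^{-2u}f(u)\,du=9/4$. So we can fix an absolute constant $L$ such that
$$\int_0^Lf\,(f-Jf)<0,\qquad\int_0^Lf\,(Jf-J^2f)<0.\tag{14}$$

Apply Lemma 4 with
$$d=2,\qquad h=\sqrt{qr}<r,\qquad v_t=\sqrt h,\qquad\sigma_t=f(ht),\qquad T=\lceil L/h\rceil.$$
Equations (11) and (12) read
$$\phi_t=\sigma_t+\theta h\sum_{s<t}G_{s+\iota}\sigma_s,\qquad\psi_t=\phi_t-h\sum_{s<t+\iota}\rho^{t+\iota-1-s}G_s\phi_s.$$
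Thus $h\sum_t\psi_t\sigma_t=Q_0+\theta Q_1$, where $Q_0$ and $Q_1$ do not depend on $\theta$.

Both $h$ and $q/h$ are at most $\sqrt{q/r}$. So as $q/r\to0$, uniformly in $\alpha$ and in $t\le T$,
$$\rho^t\to1,\qquad G_t=\frac{q+h(1-q-h)^t}{q+h}=e^{-ht}+o(1).$$
By convergence of Riemann sums, $Q_0$ and $Q_1$ tend to the two integrals in (14). For $q/r$ below an absolute constant, both are negative. Then $Q_0+\theta Q_1<0$ for every $\theta>0$. ∎

#### A.4.3 Proof of Part (iii)

Here $r/q\le1/2$, $r\le1/3$ and $\theta\le1$. Put $\sigma_t=w_t^\top z_t$. By (10),
$$\|z_{t+1}\|^2\le\|z_t\|^2-\theta(2-\theta r)\sigma_t^2+2\theta\sigma_t\,z_t^\top D_{t+\iota}w_t.$$
For $s\le t$, we have $|w_s^\top z_t|\le|\sigma_s|+\theta r\sum_{s\le j<t}|\sigma_j|$. Unrolling (9) then gives
$$|z_t^\top D_{t+\iota}w_t|\le2\rho^t\|z_t\|+r\sum_{s<t+\iota}\rho^{t+\iota-1-s}\Big(|\sigma_s|+\theta r\sum_{s\le j<t}|\sigma_j|\Big).$$
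The last term is a convolution of $|\sigma|$ with a kernel of mass at most $r/q+\theta r^2/q^2\le3/4$. Summing over $t<T$ and using Young's inequality,
$$\|z_T\|^2\le\|z_0\|^2+\theta\sum_{t<T}\Big(4\rho^t|\sigma_t|\|z_t\|-\frac{\sigma_t^2}6\Big)\le\|z_0\|^2+24\sum_{t<T}\rho^{2t}\|z_t\|^2.$$
The discrete Grönwall inequality shows that $z_t$ is bounded. ∎

### A.5 Proof of Theorem 2

Condition (6) says that $\theta\le1/20$ and $\theta\sqrt{r/q}\le1/20$.

The change of variables in Step IV is in the spirit of classical averaging [9]. Lemma 1 lets us bound its remainder by the dissipation itself, so that no excitation is needed.

#### A.5.1 Proof of Part (i)

Fix $T$, and replace $H_t$ by $0$ for $t\ge T$. Split the error as $z_t=y_t+u_t$, where $y_t$ is the moving average
$$y_0=z_0,\qquad y_{t+1}=y_t+qu_t.$$
With $\Delta_t=z_{t+1}-z_t=-\theta C_t^\top H_tz_t$, we have $u_0=0$ and $u_{t+1}=\rho u_t+\Delta_t$.

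Define $p_t=C_ty_t$ and $s_t=y_t^\top D_ty_t\ge0$. Define non-negative numbers $\mathsf S,\mathsf U,\mathsf V,\mathsf Z$ by
$$\mathsf S^2=q\sum_ts_t,\qquad\mathsf U=[\![u]\!],\qquad\mathsf V^2=\sum_tp_t^\top H_tp_t,\qquad\mathsf Z=\mathsf S+\sqrt{s_0}.$$
The sums run over all $t\ge0$. They are finite, because $u_t$ and $D_t$ decay geometrically after time $T$.

**Step I: energy balance.** We have
$$\|z_{t+1}\|^2-\|z_t\|^2=2y_t^\top\Delta_t+\|u_{t+1}+qu_t\|^2-\|u_t\|^2,$$
and $\|u_{t+1}+qu_t\|^2\le(1+q)(\|u_{t+1}\|^2+q\|u_t\|^2)$. Sum over $t$, use $(1+q)^2-1\le3q$, and apply the Cauchy–Schwarz inequality to $\sum_tp_t^\top H_tu_t$. This gives
$$\|z_T\|^2\le\|z_0\|^2-2\theta\sum_tp_t^\top H_ty_t+2\theta\sqrt{r/q}\,\mathsf V\mathsf U+3\mathsf U^2.\tag{15}$$

**Step II: the main term.** By (9), $p_t^\top H_ty_t=y_t^\top D_{t+1}y_t-\rho s_t$. Substituting $y_t=y_{t+1}-qu_t$ and using Lemma 1(a),
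$$y_t^\top D_{t+1}y_t\ge s_{t+1}-2\sqrt2\,q\|u_t\|\sqrt{s_{t+1}}.$$
Hence
$$\sum_tp_t^\top H_ty_t\ge\mathsf S^2-s_0-2\sqrt2\,\mathsf U\mathsf S.\tag{16}$$

**Step III: a bound on $\mathsf V$.** Since $0\preceq F_{t+1}\preceq I$,
$$y_t^\top F_{t+1}y_t\le(1+q)\big(y_{t+1}^\top F_{t+1}y_{t+1}+q\|u_t\|^2\big).$$
Lemma 1(b), followed by Lemma 1(a), gives
$$\mathsf V^2\le2q\sum_ty_t^\top F_ty_t+2\mathsf U^2\le4\mathsf S^2+2\mathsf U^2.\tag{17}$$

**Step IV: a bound on $\mathsf U$.** Put $\tilde u_t=u_t+\theta D_t^\top y_t$. The transpose of (9) is $C_t^\top H_t=D_{t+1}^\top-\rho D_t^\top$. It cancels the term $C_t^\top H_ty_t$ in the recursion for $\tilde u_t$, and leaves
$$\tilde u_{t+1}=\rho\tilde u_t-\theta C_t^\top H_tu_t+\theta qD_{t+1}^\top u_t,\qquad\|\tilde u_0\|\le\theta\sqrt{2s_0}.\tag{18}$$
There are three contributions to $[\![\tilde u]\!]$.

- The initial value contributes at most $\theta\sqrt{2s_0}$, since $q\sum_t\rho^{2t}\le1$.
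- The first forcing term contributes at most $\theta\sqrt{r/q}\,\mathsf U$, by Lemma 1(c).
- The second forcing term contributes at most $2\theta\mathsf U$, by Young's inequality and $\|D_t\|\le2$.

Also $\mathsf U\le[\![\tilde u]\!]+\sqrt2\,\theta\mathsf S$, by Lemma 1(a). Thus $\mathsf U\le\sqrt2\,\theta\mathsf Z+\frac3{20}\mathsf U$. Together with (17), this gives
$$\mathsf U\le\tfrac53\theta\mathsf Z\le\tfrac1{12}\mathsf Z,\qquad\mathsf V\le2.01\,\mathsf Z.\tag{19}$$

**Step V: combining the bounds.** By (15), (16) and (19),
$$\|z_T\|^2-\|z_0\|^2+2\theta\mathsf S^2-2\theta s_0\le\mathsf U\Big(4\sqrt2\,\theta\mathsf S+\frac{\mathsf V}{10}+3\mathsf U\Big)\le\frac53\theta\mathsf Z\cdot\frac34\mathsf Z.$$
Since $\mathsf Z^2\le\frac65\mathsf S^2+6s_0$ and $s_0\le2\|z_0\|^2$, we conclude that
$$\|z_T\|^2+\frac\theta2\mathsf S^2\le\|z_0\|^2+10\theta s_0\le2\|z_0\|^2,\qquad\theta\mathsf Z^2\le5.4\|z_0\|^2.\tag{20}$$
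If $K(0)=I/\beta$, then $s_0=0$ and $\|z_T\|\le\|z_0\|$.

Because $\|C_s\|\le1$ for every $s$, the argument can start at any time and from any vector. So every transition matrix of (10) has norm at most $\sqrt2$.

**Step VI: the residuals.** From $z_t=p_t+D_ty_t+u_t$,
$$\sum_{t<T}z_t^\top H_tz_t\le\Big(\mathsf V+\sqrt{r/q}\,(\sqrt2\,\mathsf S+\mathsf U)\Big)^2\le6.3\,(1+r/q)\,\mathsf Z^2.$$
Divide by $\alpha$, use (20) and $\alpha\theta=\delta/\beta$, and let $T\to\infty$. ∎

*Remark.* The proof uses only $0\preceq H_t\preceq rI$, so it also covers mini-batches and arbitrary subsets of agents.

In Steps I–V, the ratio $r/q$ enters only through the terms $H_tu_t$ behind (15) and (18). These terms disappear if gradients are evaluated at the moving average $x^*+y_t$ of the estimates, which the server can maintain. For that variant, (20) holds whenever $\delta\le\alpha\beta/20$.

#### A.5.2 Proof of Part (ii)

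The sequence $z_t$ is bounded. Suppose that $z_{t_k}\to\bar z\ne0$ along a subsequence. Since $A$ has rank $d$, some row is not orthogonal to $\bar z$. Let $t_k'\ge t_k$ be the first time at which such a row is visited.

Between times $t_k$ and $t_k'$, the vector $z_t-\bar z$ satisfies (10). Hence
$$\|z_{t_k'}-\bar z\|\le\sqrt2\,\|z_{t_k}-\bar z\|\to0.$$
There are finitely many rows, so $|a_{t_k'}z_{t_k'}|$ stays bounded away from zero for large $k$. This contradicts the summability in Part (i). ∎

#### A.5.3 Proof of Part (iii) and of the Bound for Inconsistent Data

Start the argument of Part (i) at any time $t\ge t_0$, and relabel that time as $0$. For $t\le T$, we have $s_t\ge(1-\gamma)\|y_t\|^2$. By (19) and (20),
$$\delta(1-\gamma)\sum_{t\le T}\|z_t\|^2\le\theta(\mathsf S+\mathsf U)^2\le7\|z_0\|^2.$$
Each summand is at least $\|z_T\|^2/2$. Taking $T=\tau$ gives $\|z_\tau\|^2\le\|z_0\|^2/4$.

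Next, suppose that $A$ has rank $d$ and that every row appears in every window of length $\ell$. Let $\Pi$ be the ordered product of the matrices $I-H_s/\rho$ over such a window. Each factor strictly shortens every vector outside the kernel of $H_s$, and fixes that kernel. Hence $\|\Pi\|<1$. Only finitely many such products occur, and (9) gives
$$\|C_t\|\le1-\rho^\ell\big(1-\max\|\Pi\|\big)<1\qquad\text{for }t\ge\ell.$$

For inconsistent data, (10) acquires a forcing term of norm at most $\delta R\varepsilon/\beta$. After time $t_0$, a transition over $j$ steps has norm at most $\sqrt2\cdot2^{-\lfloor j/\tau\rfloor}$. These bounds sum to $2\sqrt2\,\tau\le160/(\delta(1-\gamma))$, which proves the last claim. ∎

### A.6 Proof of Theorem 3

A slowly rotating row drags a vector along with little loss of length. This effect is familiar in adaptive filtering [12]. We use it to make the pre-conditioner complete on the order of $R/\sqrt\beta$ turns before its memory fades. All constants in $O(\cdot)$ below are absolute.

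**Step I: the construction.** Put
$$h=r/2,\qquad\nu=\sqrt{q/h}=\sqrt{2\beta}/R,\qquad\omega=h\nu.$$
Then $q=\omega\nu$ and $\omega\le\nu$. Define
$$o_t=(\cos\omega t,\ \sin\omega t)^\top,\qquad o_t^\perp=(-\sin\omega t,\ \cos\omega t)^\top,\qquad v_t=\sqrt h\,o_t.$$
Let $\eta\le1/2$ be a small absolute constant, to be fixed in Step IV, and assume that $\nu\le\eta/10$. Choose an integer $T$ such that $\omega T\in[\eta/\nu,2\eta/\nu]$ and $\omega T$ is within $\omega$ of $-\pi/2+2\pi\mathbb Z$. Then $qT\le2\eta\le1$ and $\rho\ge1/2$.

Define, backwards in time,
$$\lambda_T=0,\qquad\lambda_t=\rho\lambda_{t+1}+\omega o_t,\qquad\sigma_t=\sqrt q+v_t^\top\lambda_{t+1}.$$
Note that $\omega o_t=\sqrt q\,v_t$. We apply Lemma 4 with these $v_t$ and $\sigma_t$.

Every sum of consecutive terms $\omega o_t$ has norm at most $\omega/\sin(\omega/2)\le3$. Summation by parts then gives
$$\|\lambda_t\|\le3,\qquad\Big\|\lambda_t-\omega\sum_{s=t}^{T-1}o_s\Big\|\le3qT.$$
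Evaluating the geometric sum, we obtain
$$\lambda_t=o_t^\perp-o_T^\perp+O(\nu+\eta).\tag{21}$$

**Step II: two telescoping identities.** From (13) and the recursions for $\lambda_t$ and $G_t$,
$$\lambda_{t+1}^\top\chi_{t+1}-\lambda_t^\top\chi_t=\sqrt q\,\phi_t-\psi_t\sigma_t,$$
$$k_t\sigma_t=G_t^\top\lambda_t-G_{t+1}^\top\lambda_{t+1}+q\lambda_{t+1}.$$
Since $\chi_0=\lambda_T=0$, the first identity gives $\sum_t\psi_t\sigma_t=\sqrt q\sum_t\phi_t$. The second gives
$$Y_t=\lambda_0-G_t^\top\lambda_t+q\sum_{s=1}^t\lambda_s.$$
By (11), therefore, $\sum_t\psi_t\sigma_t=Q_0+\theta Q_1$, where
$$Q_0=qT+\omega\sum_{t<T}o_t^\top\lambda_{t+1},\qquad Q_1=\omega\sum_{t<T}o_t^\top Y_t.$$

Expanding $\|\lambda_t\|^2$ shows that $2\rho\omega\,o_t^\top\lambda_{t+1}\le\|\lambda_t\|^2-\rho^2\|\lambda_{t+1}\|^2$. The right sides sum to at most $9+18qT$, so $Q_0\le28$.

In $Q_1$, the terms that contain $\lambda_0$ and $q\sum_s\lambda_s$ contribute at most $9+9qT$. This follows by exchanging the sums and using the bound on consecutive sums. Hence
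$$Q_1\le18-\omega\sum_{t<T}\lambda_t^\top G_to_t.\tag{22}$$

**Step III: the matrix $G_t$ follows the rotation.** Let $\Pi_0=I$ and $\Pi_{t+1}=(I-v_tv_t^\top)\Pi_t$. Since $\|G_t\|\le1$ and
$$G_{t+1}=(I-v_tv_t^\top)G_t+q(I-G_t),$$
we have $\|G_t-\Pi_t\|\le2qt$.

For a unit vector $x$, write $\Pi_tx=\pi_to_t+\mu_to_t^\perp$. Then $|\pi_t|,|\mu_t|\le1$, and
$$\pi_{t+1}=(1-h)\pi_t\cos\omega+\mu_t\sin\omega,\qquad\mu_{t+1}=\mu_t\cos\omega-(1-h)\pi_t\sin\omega.$$
The first equation gives $|\pi_t|\le(1-h)^t+\nu$. The second then gives
$$|\mu_t-\mu_0|\le t\omega^2/2+\omega/h+t\omega\nu\le\nu+2qt.$$
Consequently,
$$\|G_t-o_t^\perp(o_0^\perp)^\top\|\le(1-h)^t+2\nu+4qt.\tag{23}$$

**Step IV: conclusion.** By (21) and (23),
$$\lambda_t^\top G_to_t=\big(1-\cos\omega(T-t)\big)\sin\omega t+O\big((1-h)^t+\nu+\eta\big).$$
By the choice of $T$, the main term equals $\sin\omega t+\sin^2\omega t+O(\nu)$. Moreover,
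$$\omega\sum_{t<T}(\sin\omega t+\sin^2\omega t)=\frac{\omega T}2+O(1),\qquad\omega\sum_{t<T}(1-h)^t\le\nu.$$
Substituting in (22),
$$Q_1\le-\omega T\Big(\frac12-O(\nu+\eta)\Big)+O(1).$$
First fix $\eta$ small. Then take $\nu$ below a sufficiently small absolute constant, which defines $c_2$. Since $\omega T\ge\eta/\nu$, we obtain $Q_1\le-\eta/(4\nu)$. Thus
$$\sum_{t<T}\psi_t\sigma_t\le28-\frac{\theta\eta}{4\nu}<0\qquad\text{whenever }\theta\ge\frac{113\,\nu}\eta.$$
Lemma 4 now proves the theorem with $c_3=113\sqrt2/\eta$. ∎
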